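# Tier-Shapley: Optimal Price Lists for Heterogeneous Dataset Valuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dataset valuation when $I$ owners hold data of $B$ types and the utility is an arbitrary nondecreasing function of the pooled amounts. We assume no smoothness and no bound on the heterogeneity of the owners. We prove that, up to the value created at the very beginning and the very end of a random arrival order, the Shapley value is close in $\ell_1$ to a system of prices per data point. For fixed $B$, one price list suffices when every owner holds a share $o(I^{-1/2})$ of each type, and this threshold is sharp for $B\ge2$. For arbitrary holdings, $\lceil\log_2\log_2 I\rceil$ price lists suffice for all but a bounded number of owners, and this order is necessary. We deduce an estimator of all $I$ Shapley values that uses $O(B\log I)$ utility evaluations in total, plus a term independent of $I$. A lower bound shows that this is optimal up to a factor $\log B$.

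## 1 Introduction

When several parties pool their data to train a model, they must decide how to share the gain. This is the *dataset valuation* problem, and the usual answer is the Shapley value [1, 19]. Each evaluation of the utility requires training a model, and generic estimators [7, 11] need at least a linear number of evaluations in the number $I$ of owners.

Garrido-Lucero et al. [6] proposed to exploit the fact that the utility sees a coalition only through its pooled data. Their proxy, DU-Shapley, values all owners with order $I^2$ evaluations. They bound its error by $O(\log I/I)$ per owner when the utility is a smooth function of the number of points, or a sum of such functions over bins. The average Shapley value is $1/I$, so this bound does not control the total misallocation. They also leave general utilities to experiments and identify large heterogeneity between owners as a limitation.

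This leaves a basic question. If owners differ arbitrarily in the amount and composition of their data, and we know only that more data does not hurt, what structure does the Shapley value have, and how many trainings does it take to compute? We answer this question for data of finitely many types.

**Contributions.** Errors are summed over all owners. All upper bounds include a boundary term, the value created by the first and last fraction $\tau$ of the owners, which we show is unavoidable.

1. We prove that the Shapley value of every monotone utility is approximately linear in the owners' holdings when the largest share is $o(I^{-1/2})$ (Theorem 1, Corollary 2). The error depends only logarithmically on the number $B$ of types.
2. For arbitrary holdings, we split the owners into about $\log_2\log_2 I$ tiers, without looking at the utility, so that one price list per tier suffices (Theorem 3).
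3. We introduce Tier-Shapley, which values all owners with $O(B\log I)$ evaluations, plus a term independent of $I$ (Theorem 5).
4. We prove that the threshold $I^{-1/2}$, the order $\log\log I$ and the order $\log I$ are optimal for every $B\ge 2$ (Theorem 6).

**Additional Related Work.** The closest result is Neyman's renewal theorem [16]. It implies that, with one type of data and small shares, the Shapley value is nearly proportional to size. We show that the direct extension to two types is false, and we determine what replaces it.

With a continuum of players and a smooth utility, prices are given by the Aumann–Shapley formula [2]. Non-smooth games with infinitely many players are studied in [8, 15, 17], and Hart and Neyman [9] showed that an axiomatic value need not be given by prices. These works concern fixed limit games, whereas our bounds are uniform over finite games.

In machine learning, Tamine et al. [20] find the leading term of the Shapley value for smooth functionals of the empirical distribution and i.i.d. owners of bounded size. Liu et al. [13] obtain a population limit for i.i.d. points and smooth learners, and estimate it with few model fits by differentiating the learner. Both papers allow non-monotone utilities and a continuum of types, so our results do not contain theirs. Their arguments rest on Taylor expansions, which are unavailable in our setting.

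## 2 Problem Formulation and Main Concepts Involved

Inequalities between vectors are coordinatewise. We write $\ell=\ln(eB)$ and assume $I\ge3$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 Generic Model

Each owner $i\in\mathcal I=\{1,\dots,I\}$ has a known vector $\mathbf n_i=(n_{i,b})_{b\le B}\in\mathbb R_+^B$, where $n_{i,b}$ is her amount of data of type $b$. Write $\mathbf n(S)=\sum_{i\in S}\mathbf n_i$, with coordinates $n_b(S)$. We make one assumption on the utility $u$.

**H1.** We have $u(\varnothing)=0$, $u(\mathcal I)=1$, and $u(S)\le u(S')$ whenever $\mathbf n(S)\le\mathbf n(S')$.

Equivalently, $u(S)=w(\mathbf n(S))$ for a normalized nondecreasing function $w$. After discarding types that nobody holds, the *largest share* is
$$\delta=\max_{i,b}\ n_{i,b}/n_b(\mathcal I).$$

**Use-case 1: subpopulations.** Owner $i$ draws $n_{i,b}$ independent samples from subpopulation $b$, such as a class, a language or a noise level. For any learner that ignores the order of its sample, the expected test score is a function of $\mathbf n(S)$. After normalization, H1 says that more data does not hurt on average.

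**Use-case 2: sizes and bins.** The homogeneous and regressogram utilities of [6] have the forms $w(n(S))$ and $\sum_b w_b(n_b(S))$. They satisfy H1, after normalization, under the monotonicity assumed there.

### 2.2 Shapley Value

Give the owners independent arrival times $U_i$, uniform on $[0,1]$, and let $S_t=\{i:U_i\le t\}$ for $t\in\mathbb R$. By Owen's formula [18], the Shapley value is
$$\varphi_i=\int_0^1 d_i(t)\,dt,\qquad d_i(t)=\mathbb E\big[u(S_t\cup\{i\})-u(S_t\setminus\{i\})\big]\ge0 .$$
It is a probability vector, so $\ell_1$ errors are fractions of the total payment.

The average learning curve $L(t)=\mathbb E\,u(S_t)$ satisfies $L'=\sum_i d_i$. For $0<\tau<1/2$, define
$$\varphi_i^\tau=\int_\tau^{1-\tau}d_i(t)\,dt,\qquad \beta(\tau)=\|\varphi-\varphi^\tau\|_1=L(\tau)+1-L(1-\tau).$$
We call $\beta(\tau)$ the *boundary term*. For example, let $u$ be a fixed nondecreasing function of the fractions $n_b(S)/n_b(\mathcal I)$, continuous at $(0,\dots,0)$ and $(1,\dots,1)$. By Markov's inequality, $\beta(\tau)\to0$ as $\tau\to0$, uniformly in $I$ and in the way the data are divided among owners.

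### 2.3 Data valuation vs Dataset valuation

A *price list* $p\in\mathbb R^B_+$ pays $\langle p,\mathbf n_i\rangle$ to owner $i$. The right prices need not be the Shapley values of individual points, as a variant of the three-handed glove market [2, 8] shows.

Let $m$ owners hold $(1,1,0)$, let $m$ owners hold $(0,0,1)$, and let $w(x)=\min(x_1,x_2,x_3)/m$. The two groups are symmetric in the game between owners, so the second group receives $1/2$. In the game between points the three types are symmetric, so its points receive $1/3$ in total.

DU-Shapley makes the same error. It averages, over a regular grid of sizes, the contribution of an owner to a uniform sample of the other owners' points. An owner of the second group contributes $\mathbb 1\{x_3<\min(x_1,x_2)\}/m$. For a sampling fraction in $(0,1)$, the probability of this event tends to $1/3$ by the hypergeometric central limit theorem. The expected payment to the group therefore tends to $1/3$ instead of $1/2$.

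## 3 Tiered Shapley Value

We first show when prices exist, and then how to compute them. All proofs are in the appendix.

### 3.1 Insights behind Tier-Shapley

For a nonempty group $\mathcal C\subseteq\mathcal I$, let $c_b=\max_{i\in\mathcal C}n_{i,b}$ and define
$$\operatorname{depth}(\mathcal C)=\min_{b:\,c_b>0}\ \sum_{j\in\mathcal I}\min\{1,\,n_{j,b}/c_b\},$$
with $\min\varnothing=\infty$. The depth counts how many times the market can replace the largest holding in the group. The sum includes owners outside the group. The whole market has depth $1/\delta$, and every group has depth at least $1/\delta$.

**Theorem 1.** *Assume H1. Let $\mathcal C$ have at most $m$ members and depth at least $r$, where $m$ is an integer and $1\le r\le m$. For every $\tau\in(0,1/2)$ there is $p\in\mathbb R_+^B$ such that*
$$\sum_{i\in\mathcal C}\big|\varphi^\tau_i-\langle p,\mathbf n_i\rangle\big|\le C\Big(\frac{\ell^2m}{\tau r^2}\Big)^{1/4}.$$

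By duality, prices fail only if some signed combination of owners has no net data but has positive value. We express the value of such a combination exactly as the effect of exchanging about $\sqrt m$ owners in a random coalition. This exchange moves the counts only by sampling noise, so it costs less than a short delay in the arrival process. Integrated over time, a delay of length $s$ costs at most $s$, however irregular the utility is.

Taking $\mathcal C=\mathcal I$, $m=I$ and $r=1/\delta$ gives the following.

**Corollary 2.** *Under H1, for every $\tau\in(0,1/2)$ there is $p\in\mathbb R_+^B$ such that*
$$\sum_{i\in\mathcal I}\big|\varphi_i-\langle p,\mathbf n_i\rangle\big|\le\beta(\tau)+C\big(\ell^2\delta^2I/\tau\big)^{1/4}.$$

For instance, suppose that no share exceeds $h$ times the average share $1/I$. Taking $\tau=k/I$ gives the bound $\beta(k/I)+C\sqrt{h\ell}\,k^{-1/4}$. Prices thus emerge as soon as most of the value is created by coalitions that contain, and omit, many more than $h^2\ell^2$ owners.

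### 3.2 Tiers and the Tier-Shapley estimator

For each type, sort the owners by decreasing holding, breaking ties arbitrarily. The *rank* of an owner is her best position in these $B$ lists. Given an integer $r_0\ge1$, set
$$r_j=r_0\,2^{\,2^j+j-1},\qquad \mathcal C_0=\{\text{rank}\le r_0\},\qquad \mathcal C_j=\{r_{j-1}<\text{rank}\le r_j\}\quad(j\ge1).$$
Let $J$ be the least $j\ge0$ with $r_j\ge I$. The *tiers* $\mathcal C_0,\dots,\mathcal C_J$ partition $\mathcal I$ and do not depend on $u$.

**Theorem 3.** *For arbitrary holdings, $|\mathcal C_0|\le Br_0$ and $J\le\lceil\log_2\log_2I\rceil$. Under H1, for every $\tau\in(0,1/2)$ there are $p_1,\dots,p_J\in\mathbb R_+^B$ such that*
$$\sum_{j=1}^J\sum_{i\in\mathcal C_j}\big|\varphi_i^\tau-\langle p_j,\mathbf n_i\rangle\big|\le C\Big(\frac{B\ell^2}{\tau r_0}\Big)^{1/4}.$$
*If $\delta\le1/r_0$, the same bound holds with $\mathcal C_0$ included and given its own price list.*

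The last statement is the analogue of Neyman's theorem for several types. For fixed $B$, the condition $\delta/\tau\to0$ is enough for all owners to be paid by tiered prices.

To estimate the prices we use two classical tools.

*Pivot sampling* [14]. Draw the arrival times and an independent level $Z$, uniform on $(0,1]$. The *pivot* is the owner $i$ such that $u(S_{U_i}\setminus\{i\})<Z\le u(S_{U_i})$. A *draw for* $\mathcal C$ returns the pivot if she belongs to $\mathcal C$ and arrives in $[\tau,1-\tau]$. Otherwise it returns nothing.

*Lewis weights* ([12]; [4, Corollary 3.4]). For nonzero vectors $(\mathbf n_i)_{i\in\mathcal C}$ there are $\omega_i>0$ such that
$$G=\sum_{i\in\mathcal C}\mathbf n_i\mathbf n_i^\top/\omega_i,\qquad \omega_i^2=\mathbf n_i^\top G^{-1}\mathbf n_i ,\tag{1}$$
where the inverse is taken on the span of the vectors. A contracting iteration computes them [4], with no utility evaluation.

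**Definition 4 (Tier-Shapley).** Given $\varepsilon\in(0,1)$ and $\tau\in(0,1/2)$, form the tiers with $r_0=\lceil B^3\ell^2/(\tau\varepsilon^4)\rceil$. Owners with $\mathbf n_i=0$ receive $0$ and are removed from their tiers. Call $\mathcal C_j$ *priced* if $j\ge1$ or $\delta\le1/r_0$.

- For each nonempty priced tier, make $T_j=\lceil B(J-j+1)^2/\varepsilon^2\rceil$ draws, and let $f_i$ be the fraction of draws that return $i$. With the Lewis weights of the tier, output
$$\psi_i=\langle\hat p_j,\mathbf n_i\rangle,\qquad \hat p_j=G^{-1}\sum_{i'\in\mathcal C_j}f_{i'}\,\mathbf n_{i'}/\omega_{i'} .$$
- If $\mathcal C_0$ is not priced, make $T_0=\lceil Br_0/\varepsilon^2\rceil$ draws for it and output $\psi_i=f_i$.

### 3.3 Non-Asymptotic Theoretical Guarantees

**Theorem 5.** *Under H1, for arbitrary holdings,*
$$\mathbb E\|\psi-\varphi\|_1\le\beta(\tau)+C\varepsilon .$$
*The total number of utility evaluations is at most*
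$$CB\varepsilon^{-2}\,(\log I+r_0\log r_0).$$
*If $\delta\le1/r_0$, it is at most $CB\varepsilon^{-2}(\log I+\log^2r_0)$.*

The number $r_0$ depends neither on $I$ nor on the holdings. For fixed $B,\tau,\varepsilon$, all owners are therefore valued with $O(\log I)$ trainings.

## 4 Lower Bounds

Call $u$ *admissible* if it satisfies H1 and $\beta(1/4)\le1/100$. An estimator knows the holdings and may be adaptive and randomized.

**Theorem 6.**

*(a) **Threshold.** For every $\alpha>0$ there is a sequence of games satisfying H1, with $B=2$, $I\to\infty$, $\delta\le\alpha/\sqrt I$ and $\beta(1/4)\to0$, such that*
$$\liminf\ \min_{p\in\mathbb R^2}\sum_i|\varphi_i-\langle p,\mathbf n_i\rangle|>0 .$$

*(b) **Number of prices.** Fix $B\ge2$ and let $I\to\infty$. There are holdings such that any linear subspace of $\mathbb R^I$ within $\ell_1$-distance $1/5$ of the Shapley vector of every admissible utility has dimension at least*
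$$\big(\tfrac12-o(1)\big)\lfloor B/2\rfloor\log_2\log_2I .$$

*(c) **Number of evaluations.** For each $B\ge2$ and all sufficiently large $I$, there are holdings such that any estimator with expected $\ell_1$ error at most $1/10$ on every admissible utility needs at least $cB\log I/\log B$ evaluations in the worst case.*

Part (a) shows that the condition $\delta\sqrt I\to0$ in Corollary 2 cannot be weakened. It extends to $B>2$ by duplicating a type. Theorem 3 gives a subspace of dimension at most $Br_0+B\lceil\log_2\log_2I\rceil$, so by part (b) the number of parameters needed has order exactly $B\log\log I$ as $I\to\infty$. Part (c) matches Theorem 5 up to the factor $\log B$.

The two terms in Corollary 2 are also needed.

**Proposition 7.**

*(a) For $I$ a large power of two, there is a game satisfying H1 with $B=2I$, $\delta\le3/I$ and $\beta(1/4)\le e^{-cI}$, in which every price list has $\ell_1$ error at least $cI^{-1/4}$.*

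*(b) There are holdings with $B=2$ and $\delta\le2/I$ for which every estimator using at most $I/2$ evaluations has expected $\ell_1$ error at least $1/4$ on some utility satisfying H1.*

In (a), Corollary 2 gives $CI^{-1/4}\sqrt{\log I}$, so its exponent is optimal among bounds with logarithmic dependence on $B$. Part (b) shows that no sublinear estimator exists without a boundary term.

## 5 Conclusion

For monotone utilities of typed data, the Shapley value is a tiered price system up to a boundary term. Arbitrary heterogeneity between owners costs a factor of order $\log\log I$ in the number of prices, and the number of trainings needed has order $\log I$.

**Limitations of our method.** The guarantees are uninformative when the first few owners already create most of the value, and Proposition 7(b) shows that this case is hard in general. We assume monotonicity, known counts and exact utility evaluations. The constants and the size of $r_0$ are not optimized, and we do not claim that the dependence on $\varepsilon$ is optimal. We report no experiments.

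## A Missing proofs

### A.1 Proof of Theorem 1

We use two standard inequalities [3] for a sum $X=\sum X_i$ of independent variables.

- *Chernoff.* If $0\le X_i\le h$, then $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/(8h)}$.
- *Bernstein.* If $|X_i|\le h$ and $\sum\mathbb EX_i^2\le V$, then
$$\mathbb P(X-\mathbb EX\ge x)\le e^{-x^2/(2V+2hx/3)},\qquad \mathbb P\big(X-\mathbb EX>\sqrt{2Vy}+hy/3\big)\le e^{-y}.$$

Bernstein's bounds also hold for sampling without replacement, whose moment generating function is at most that of sampling with replacement [10, Theorem 4].

#### A.1.1 Technical lemmata

Fix $a\in[-1,1]^{\mathcal C}$ with $\sum_{i\in\mathcal C} a_i\mathbf n_i\le0$, and let $D(t)=\sum_{i\in\mathcal C} a_id_i(t)$. Add to $\mathcal I$ and to $\mathcal C$ another $m$ owners with $\mathbf n_i=0$ and $a_i=1$. This does not change $D$, and now $m\le\sum_i|a_i|\le2m$.

Call a type *active* if $c_b>0$. If there is none, then $D=0$, so assume that there is one. For active $b$ and $j\in\mathcal I$, put
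$$N_b=\sum_{j'\in\mathcal I}\min(n_{j',b},c_b),\qquad v_{j,b}=\min(n_{j,b},c_b)/N_b,\qquad v_b(S)=\sum_{j\in S}v_{j,b}.$$
Then $v_b(\mathcal I)=1$ and $0\le v_{j,b}\le1/r$. Moreover $N_bv_{j,b}\le n_{j,b}$, with equality for $j\in\mathcal C$. In particular, $\sum_{i\in\mathcal C}a_iv_{i,b}\le0$.

In this subsection, fix $\tau\le1/4$, let $t\in[\tau,2\tau]$, and write $\theta=t(1-t)\in[\tau/2,2\tau]$. Set
$$k=m\tau,\qquad\lambda=\sqrt{\tau/m},\qquad\eta=\big(\ell^2m/(\tau r^2)\big)^{1/4}.$$
These quantities satisfy
$$\ell/r=\eta^2\lambda,\qquad\lambda\sqrt k=\tau,\qquad\eta^2\tau r=\ell\sqrt k,\qquad k^{-1/4}\le\eta,\tag{2}$$
where the last inequality uses $r\le m$.

For $i\in\mathcal C$, let $U_i'$ be an independent copy of $U_i$. Independently, let $A_i=\operatorname{sign}(a_i)$ with probability $|a_i|$, and $A_i=0$ otherwise. Define
$$\xi_i(t)=A_i\big(\mathbb 1\{U_i\le t\}-\mathbb 1\{U'_i\le t\}\big),\qquad M_t=\sum_{i\in\mathcal C}\xi_i(t),\qquad P_t=\{i:\xi_i(t)=1\}.$$
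Given $(U,U',A)$, let $R_t$ be a uniform subset of $P_t$ of size $M_t^+=\max(M_t,0)$. This is possible because $M_t\le|P_t|$.

**Lemma 1 (reflection).** $\ \theta D(t)=\mathbb E\big[M_t^+\big(u(S_t)-u(S_t\triangle R_t)\big)\big]$.

*Proof.* We have $\mathbb E[\xi_i(t)\mid S_t]=a_i(\mathbb 1\{i\in S_t\}-t)$ and
$$\mathbb E\big[u(S_t)(\mathbb 1\{i\in S_t\}-t)\big]=\theta\, d_i(t).\tag{3}$$
Hence $\theta D(t)=\mathbb E[M_t\,u(S_t)]$.

Condition on $A$, on $F=\{i:\xi_i(t)\ne0\}$ and on $S_t\setminus F$. The signs $(\xi_i(t))_{i\in F}$ are then independent and uniform, and $i\in F$ belongs to $S_t$ exactly when $\xi_i(t)=A_i$. Flipping the signs in $R_t$ therefore replaces $S_t$ by $S_t\triangle R_t$.

Given $M_t=z>0$, the flipped vector has sum $-z$, and by symmetry it is uniform among the sign vectors with that sum. The values $z$ and $-z$ are equally likely. Thus $\mathbb E[M_t^+u(S_t\triangle R_t)]=\mathbb E[(-M_t)^+u(S_t)]$. The claim follows from $M_t=M_t^+-(-M_t)^+$. ∎

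Let $\mathcal G_t$ be the event that $|P_t|\ge\theta m/2$ and that, for all active $b$,
$$v_b(S_t)\ge t/2,\qquad v_b(P_t)\le2\theta,\qquad\sum_{i\in P_t}A_iv_{i,b}\le\eta\theta .$$
Let $W=1+k^{-1/2}\sup_{0\le t\le2\tau}|M_t|$.

**Lemma 2.** *If $\eta\le1$, then $\mathbb EW^2\le C$ and $\mathbb E\big[|M_t|\mathbb 1_{\mathcal G_t^c}\big]\le C\eta$.*

*Proof.* We have $\mathbb EM_t^2=2\theta\sum|a_i|\le8k$. The process $\mathbb 1\{U_i>t\}/(1-t)$ is a martingale, and hence so is $M_t/(1-t)$. Doob's inequality gives $\mathbb E\sup_{t\le2\tau}M_t^2\le4\cdot 8k/(1-2\tau)^2\le128k$. This proves the first claim.

Each $i\in\mathcal C$ lies in $P_t$ independently with probability $\theta|a_i|$, and in that case $A_i=\operatorname{sign}(a_i)$. The four sums defining $\mathcal G_t$ therefore have means at least $\theta m$, equal to $t$, at most $\theta$ and at most $0$, respectively. Apply Chernoff's inequality to the first two, and Bernstein's inequality with $V=\theta/r$ and $h=1/r$ to the last two. The failure probabilities are at most
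$$e^{-\theta m/8},\qquad e^{-tr/8},\qquad e^{-3\theta r/8},\qquad e^{-3\eta^2\theta r/8}.$$
Each is at most $e^{-\eta^2\tau r/16}=e^{-\ell\sqrt k/16}$. Since $B\le e^\ell$ and $\ell\ge1$, a union bound gives $\mathbb P(\mathcal G_t^c)\le4e^{1-\sqrt k/16}$ when $\sqrt k\ge16$. This bound is trivial otherwise. By Cauchy–Schwarz and (2),
$$\mathbb E\big[|M_t|\mathbb 1_{\mathcal G_t^c}\big]\le C\sqrt k\,e^{-\sqrt k/32}\le Ck^{-1/4}\le C\eta.\qquad∎$$

Define the deficit and the delay by
$$\Delta_t=\max_{b\text{ active}}\Big(\sum_{i\in R_t}A_iv_{i,b}\Big)^+,\qquad s_t=4\Delta_t+16\ell/r .$$

**Lemma 3.** *Let $\eta\le1$. On $\mathcal G_t$, for all $z\ge0$,*
$$\mathbb P\big(s_t>40W\eta\lambda(1+z)\mid U,U',A\big)\le e^{-z}.$$

*Proof.* The sum $\sum_{i\in R_t}A_iv_{i,b}$ consists of $M_t^+$ draws without replacement from $P_t$. On $\mathcal G_t$, one draw has mean at most $2\eta/m$, second moment at most $4/(rm)$, and absolute value at most $1/r$. Also $M_t^+/m\le W\lambda$.

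Apply Bernstein's inequality with $y=\ell(1+z)$ and take a union bound over $b$. With probability at least $1-e^{-z}$,
$$\Delta_t\le2W\eta\lambda+\sqrt{8W\lambda\ell(1+z)/r}+\frac{\ell(1+z)}{3r}\le6W\eta\lambda(1+z).$$
Here we used $\ell/r=\eta^2\lambda$, $\eta\le1$ and $W\ge1$. Finally, $16\ell/r\le16\eta\lambda$. ∎

**Lemma 4.** *Let $\mathcal F_t$ be generated by $S_t$, $A$, $\xi(t)$ and $R_t$. On $\mathcal G_t$,*
$$u(S_t)-u(S_t\triangle R_t)\le2\,\mathbb E\big[u(S_t)-u(S_{t-s_t})\mid\mathcal F_t\big].$$

*Proof.* The event $\mathcal G_t$ and the delay $s=s_t$ are $\mathcal F_t$-measurable. If $s>t$, then $S_{t-s}=\varnothing$ and the claim follows from $u\ge0$.

Suppose that $s\le t$. Given $\mathcal F_t$, the arrival times of the members of $S_t$ are independent and uniform on $[0,t]$. So $v_b(S_t\setminus S_{t-s})$ is a sum of independent variables in $[0,1/r]$, with mean $v_b(S_t)s/t\ge s/2$. It is smaller than $s/4$ with probability at most $e^{-sr/16}\le1/(eB)$. With conditional probability at least $1/2$, all active types therefore satisfy
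$$n_b(S_t)-n_b(S_{t-s})\ge N_b\Delta_t\ge\sum_{i\in R_t}A_in_{i,b}=n_b(S_t)-n_b(S_t\triangle R_t).$$
For an inactive type, $n_b(S_{t-s})\le n_b(S_t)=n_b(S_t\triangle R_t)$ always holds. On this event, H1 gives $u(S_{t-s})\le u(S_t\triangle R_t)$. On its complement, $u(S_t)-u(S_{t-s})$ is still nonnegative, which proves the claim. ∎

**Lemma 5.** $\ \int_\tau^{2\tau}D(t)^+dt\le C\eta$.

*Proof.* Since $D^+\le L'$, the integral is at most $1$, and we may assume that $\eta\le1$. Let $E$ be an independent exponential variable of mean $1$, and put $\Sigma=40W\eta\lambda(1+E)$. Note that $\Sigma$ does not depend on $t$.

Since $M_t$ is $\mathcal F_t$-measurable, Lemmas 1, 2 and 4 give
$$\theta D(t)\le2\,\mathbb E\big[\mathbb 1_{\mathcal G_t}M_t^+\big(u(S_t)-u(S_{t-s_t})\big)\big]+C\eta .$$
Condition on $(U,U',A)$. The difference $u(S_t)-u(S_{t-s})$ is nonnegative and nondecreasing in $s\ge0$. By Lemma 3, $s_t$ is stochastically dominated by $\Sigma$ on $\mathcal G_t$. Using $M_t^+\le W\sqrt k$, we obtain
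$$\frac\tau2\,D(t)^+\le2\sqrt k\ \mathbb E\big[W\big(u(S_t)-u(S_{t-\Sigma})\big)\big]+C\eta .$$
Every path $t\mapsto u(S_t)$ increases from $0$ to $1$, so $\int_{\mathbb R}(u(S_t)-u(S_{t-\Sigma}))\,dt=\Sigma$. Integrating over $[\tau,2\tau]$ and using (2) and Lemma 2,
$$\frac\tau2\int_\tau^{2\tau}D(t)^+dt\le160\,\eta\lambda\sqrt k\ \mathbb EW^2+C\tau\eta\le C\tau\eta.\qquad∎$$

#### A.1.2 Proof of Theorem 1

Now let $\tau\in(0,1/2)$ be arbitrary. By linear programming duality,
$$\min_{p\ge0}\sum_{i\in\mathcal C}|\varphi_i^\tau-\langle p,\mathbf n_i\rangle|=\max\Big\{\sum_{i\in\mathcal C}a_i\varphi_i^\tau:\ a\in[-1,1]^{\mathcal C},\ \sum_{i\in\mathcal C} a_i\mathbf n_i\le0\Big\}.$$
For such an $a$, the objective equals $\int_\tau^{1-\tau}D$. Cover $[\tau,1/2]$ by the intervals $[2^{-j},2^{1-j}]$ with $j\ge2$ and $2^{-j}>\tau/2$. The bounds of Lemma 5 form a geometric series, so
$$\int_\tau^{1/2}D^+\le C\big(\ell^2m/(\tau r^2)\big)^{1/4}.$$
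The dual game $u^*(S)=1-u(\mathcal I\setminus S)$ satisfies H1 with the same holdings, and its marginal contributions are $d_i(1-t)$. Applying the same bound to $u^*$ handles $[1/2,1-\tau]$. ∎

### A.2 Proof of Theorem 3

At most $Br_j$ owners have rank at most $r_j$, so $|\mathcal C_j|\le Br_j$. Since $r_j\ge2^{2^j}$ for $j\ge1$, we have $J\le\lceil\log_2\log_2I\rceil$.

Let $j\ge1$ and $\mathcal C_j\ne\varnothing$. In the list of each type, the first $r_{j-1}$ owners precede every member of $\mathcal C_j$, so each of them holds at least $c_b$. Hence $\operatorname{depth}(\mathcal C_j)\ge r_{j-1}$.

Apply Theorem 1 with $m=Br_j$ and $r=r_{j-1}$. Since $r_j/r_{j-1}^2=2^{3-j}/r_0$, the error on $\mathcal C_j$ is at most $C2^{-j/4}(B\ell^2/(\tau r_0))^{1/4}$. Summing over $j$ gives the bound.

If $\delta\le1/r_0$, then $\operatorname{depth}(\mathcal C_0)\ge r_0$, and Theorem 1 applies to $\mathcal C_0$ with $m=Br_0$ and $r=r_0$. ∎

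### A.3 Proof of Theorem 5

*One draw.* Given $U_i=t$, owner $i$ is the pivot with probability $d_i(t)$. A draw for $\mathcal C$ therefore returns $i\in\mathcal C$ with probability $\varphi_i^\tau$.

To perform the draw, sort $\mathcal C$ by arrival time and find by bisection the first member $i$ with $u(S_{U_i})\ge Z$, if there is one. She is the only possible pivot in $\mathcal C$, and evaluating $u(S_{U_i}\setminus\{i\})$ decides whether she is the pivot. This takes at most $\lceil\log_2(|\mathcal C|+1)\rceil+1$ evaluations.

*Error.* Fix a priced tier and let $y_i=G^{-1/2}\mathbf n_i/\omega_i$. By (1), these are unit vectors, and $\sum_i\omega_iy_iy_i^\top$ is the identity on their span. Taking traces gives $\sum_i\omega_i\le B$. On this tier $\psi=\Pi f$, where
$$(\Pi x)_i=\omega_i\Big\langle y_i,\sum_{i'}x_{i'}y_{i'}\Big\rangle .$$
The linear map $\Pi$ fixes every vector of the form $(\langle p,\mathbf n_i\rangle)_i$. By Cauchy–Schwarz,
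$$\|\Pi x\|_1\le\sqrt B\,\Big\|\sum_ix_iy_i\Big\|_2\le\sqrt B\,\|x\|_1 .\tag{4}$$
So on this tier $\|\Pi\varphi^\tau-\varphi^\tau\|_1$ is at most $1+\sqrt B$ times the error of the best price list. By Theorem 3 and the choice of $r_0$, these terms sum to at most $C\varepsilon$.

Let $\pi_j=\sum_{i\in\mathcal C_j}\varphi_i^\tau$. The vector $\sum_if_iy_i$ is an average of $T_j$ independent vectors with mean $\sum_i\varphi_i^\tau y_i$ and expected squared norm $\pi_j$. By (4),
$$\mathbb E\|\Pi(f-\varphi^\tau)\|_1\le\sqrt{B\pi_j/T_j}\le\frac{\varepsilon\sqrt{\pi_j}}{J-j+1}.$$
Since $\sum_j\pi_j\le1$, Cauchy–Schwarz bounds the sum over tiers by $2\varepsilon$. If $\mathcal C_0$ is not priced, its expected error is at most $\sum_{i\in\mathcal C_0}\sqrt{\varphi_i^\tau/T_0}\le\sqrt{Br_0/T_0}\le\varepsilon$. Adding $\|\varphi-\varphi^\tau\|_1=\beta(\tau)$ proves the error bound.

*Cost.* Since $r_0\ge\max(B,2)$, a draw for $\mathcal C_j$ costs at most $C(2^j+\log r_0)$. The priced tiers together cost at most
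$$\frac{CB}{\varepsilon^2}\sum_{j=0}^J(J-j+1)^2(2^j+\log r_0)\le\frac{CB}{\varepsilon^2}\big(2^J+(J+1)^3\log r_0\big).$$
We have $(J+1)^3\log r_0\le(J+1)^6+\log^2r_0$ and $(J+1)^6\le C2^J\le C\log I$. The priced tiers thus cost at most $CB\varepsilon^{-2}(\log I+\log^2r_0)$. An unpriced $\mathcal C_0$ adds at most $CB\varepsilon^{-2}r_0\log r_0$. ∎

### A.4 Proof of Theorem 6

We use the following consequence of Neyman's theorem [16]. For weights $\rho_i\ge0$ summing to $1$ and $q\in[1/3,2/3]$, the Shapley vector of the game $\mathbb 1\{\sum_{i\in S}\rho_i\ge q\}$ is at $\ell_1$-distance $o(1)$ from $\rho$ as $\max_i\rho_i\to0$, uniformly in $\rho$ and $q$.

The construction makes the fluctuations of small owners too weak to smooth the lattice formed by large owners. Related lattice effects are known for the Banzhaf index [5].

#### A.4.1 Layered markets

In this section $J$ denotes a number of layers. Fix integers $\kappa\ge2$ and $m_1,\dots,m_J\ge1$. Set $g_J=1$ and $g_{j-1}=\kappa\sqrt{m_j}\,g_j$. Layer $j$ has $m_j$ *plus* owners holding $(g_j,0)$ and $m_j$ *minus* owners holding $(0,g_j)$. Let $N=2\sum_jm_jg_j$.

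For $\sigma\in\{-1,0,1\}^J$, let $\rho^\sigma$ be the probability vector that gives $g_j(1+\sigma_j/2)/N$ to each plus owner of layer $j$ and $g_j(1-\sigma_j/2)/N$ to each minus owner.

**Lemma 6.** *For each $\sigma$ there is a function $f_\sigma:\mathbb R\to\mathbb R$ such that, for all $q\in[N/3,2N/3]$, the utility*
$$u(S)=\mathbb 1\{x+y+f_\sigma(x-y)\ge q\},\qquad(x,y)=\mathbf n(S),$$
*satisfies H1, $\beta(1/4)=o(1)$, and*
$$\|\varphi-\rho^\sigma\|_1\le4Je^{-\kappa^2/288}+o(1).$$
*The $o(1)$ terms tend to $0$ as $m_1\to\infty$, uniformly in the other parameters. If $J=2$ and $\sigma_1=0$, then $|f_\sigma|\le g_1/24$.*

*Proof.* For a coalition, let $z_j$ be its number of plus owners in layer $j$ less its number of minus owners in that layer. Then $x-y=\sum_jg_jz_j$. Call the coalition *regular* if $g_j|z_j|\le g_{j-1}/12$ for all $j\ge2$.

Take two regular coalitions with $z\ne z'$. Let $j$ be the first index where they differ, and let $\Gamma=g_j|z_j-z'_j|\ge g_j$. The sizes $g_l$ decrease by a factor at least $2$, so
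$$\sum_{l>j}g_l|z_l-z'_l|\le\sum_{l>j}g_{l-1}/6\le\Gamma/3 .$$
The values of $x-y$ therefore differ by at least $2\Gamma/3$, while the values of $\frac12\sum_l\sigma_lg_lz_l$ differ by at most $2\Gamma/3$. Hence
$$f_\sigma(x-y)=\tfrac12\sum_l\sigma_lg_lz_l$$
defines a 1-Lipschitz function on the values taken by regular coalitions, with $f_\sigma(0)=0$. Extend it by linear interpolation, and by constants beyond the extreme values. This gives the last claim of the lemma. The Lipschitz property makes $x+y+f_\sigma(x-y)$ nondecreasing in $x$ and $y$, so H1 holds.

The quantity $x+y+f_\sigma(x-y)$ lies between $2\min(x,y)$ and $2\max(x,y)$. For the coalition $S_t$, both $x$ and $y$ have mean $tN/2$ and variance at most $g_1N\le N^2/m_1$. Chebyshev's inequality at $t=1/4$ and $t=3/4$ gives $\beta(1/4)=o(1)$.

On regular coalitions, $u$ equals the weighted majority game with weights $\rho^\sigma$ and quota $q/N$. Along a random order, $z_j$ is a simple random walk bridge with $2m_j$ steps. By the reflection principle, it reaches an integer level $h\in[0,m_j]$ with probability
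$$\binom{2m_j}{m_j+h}\Big/\binom{2m_j}{m_j}\le e^{-h^2/(2m_j)} .$$
Irregularity requires $|z_j|>\kappa\sqrt{m_j}/12$ for some $j\ge2$. Except with probability $2Je^{-\kappa^2/288}$, all initial segments of the order are therefore regular, and the two games have the same pivot. Their Shapley vectors differ by at most twice this probability in $\ell_1$. Since $\max_i\rho_i^\sigma\le1/m_1$, Neyman's theorem completes the proof. ∎

#### A.4.2 Proof of Theorem 6

**(a)** Fix an integer $A\ge2/\alpha$. Take $J=2$, $m_1=As$, $m_2=s^2$ and $\sigma=(0,1)$, and let $s\to\infty$. For $s\ge A$, we have $\delta\le1/(As)$ and $I\le4s^2$, so $\delta\sqrt I\le\alpha$.

Let $a_i=\pm1$ on the plus and minus owners of layer 2, and $a_i=\mp1/(A\kappa)$ on those of layer 1. Then $\sum_ia_i\mathbf n_i=0$ and $\langle a,\rho^\sigma\rangle=1/(2A\kappa+2)$. For every $p\in\mathbb R^2$,
$$\sum_i|\varphi_i-\langle p,\mathbf n_i\rangle|\ge\langle a,\varphi\rangle\ge\frac1{2A\kappa+2}-8e^{-\kappa^2/288}-o(1).$$
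For a large fixed $\kappa$, the right side has a positive limit.

**Common setup for (b) and (c).** Take $m_1=\kappa$ and $m_{j+1}=(\kappa m_j)^2$. Then $m_jg_j$ is the same for all layers. Use $K=\lfloor B/2\rfloor$ copies of this market, with disjoint sets of owners and disjoint pairs of types. Add owners with no data to reach $I$ owners.

Give each copy its own signs and quota, and let $u$ be the average of the $K$ games. Let $\rho^\sigma$ now be the average of the corresponding $K$ vectors, with $\sigma=(\sigma_{k,j})$. Suppose that $\kappa\to\infty$ and $J\le\kappa$. By Lemma 6 and linearity, $u$ is eventually admissible and $\|\varphi-\rho^\sigma\|_1=o(1)$.

For $x\in\mathbb R^I$, let $(\Lambda x)_{k,j}$ be the total of $x$ on the plus owners in layer $j$ of copy $k$, less its total on the minus owners. Then
$$\|\Lambda x\|_1\le\|x\|_1,\qquad\Lambda\rho^\sigma=\sigma/(2KJ).$$

**(b)** Take $\kappa=J$. Then $J^2m_{j+1}=(J^2m_j)^2$, so each copy has at most $4m_J\le J^{3\cdot2^{J-1}}$ owners. We can therefore take $J=(1-o(1))\log_2\log_2I$.

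Let $V$ be a subspace of dimension at most $KJ/2$. A vertex $a$ of the polytope $\{a\in[-1,1]^{KJ}:a\perp\Lambda V\}$ has at least $KJ/2$ coordinates equal to $\pm1$. Choose $\sigma=\operatorname{sign}(a)$. For all $x\in V$,
$$\|\rho^\sigma-x\|_1\ge\langle a,\Lambda\rho^\sigma\rangle=\|a\|_1/(2KJ)\ge1/4 .$$
So the Shapley vector is at distance at least $1/4-o(1)>1/5$ from $V$.

**(c)** Take $J=2$ and $\kappa=s=\lfloor(I/(4K))^{1/4}\rfloor$, so that $g_1=s^3$ and $N=4s^4$. For each copy $k$, independently, take the signs $(0,\epsilon_k)$ with $\epsilon_k$ uniform in $\{\pm1\}$. Take its quota $q_k$ independently and uniformly among the $s$ numbers $(3s/2+l)s^3$, $1\le l\le s$.

Say that an evaluation *hits* copy $k$ if its counts $(x,y)$ in that copy satisfy $|x+y-q_k|\le s^3/24$. A given evaluation hits copy $k$ for at most one value of $q_k$. If it does not hit, its answer does not depend on $\epsilon_k$.

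Consider an estimator with at most $Q=\lfloor K\ln s/(4\ln(K+1))\rfloor$ evaluations, and fix its random bits. Each answer takes one of $K+1$ values, so there are at most $(K+1)^Q\le s^{K/4}$ possible transcripts. The evaluations listed in a fixed transcript hit at least $K/2$ copies with probability at most $2^K(Q/s)^{K/2}$ over the quotas. By a union bound, the actual run does so with probability at most $(4Q/\sqrt s)^{K/2}=o(1)$.

If the run never hits copy $k$, then flipping $\epsilon_k$ changes neither the transcript nor the output $\hat\varphi$. It does change $(\Lambda\rho^\sigma)_{k,2}$ by $1/(2K)$. Therefore
$$\mathbb E\|\hat\varphi-\rho^\sigma\|_1\ge\frac1{4K}\sum_k\mathbb P(\text{copy $k$ is never hit})\ge\frac18-o(1).$$
Averaging over the random bits, some admissible utility has expected error above $1/10$. Finally, $Q\ge cB\log I/\log B$ for large $I$. ∎

### A.5 Proof of Proposition 7

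**(a)** Let $H_1,\dots,H_I\in\{\pm1\}^I$ be the rows of a Hadamard matrix. Use the $2I$ types $(k,\pm)$, with $n_{i,(k,\pm)}=2\pm H_{k,i}$. Then $\delta\le3/I$. If $\mathbf n(S)\le\mathbf n(S')$ and $z=\mathbb 1_{S'}-\mathbb 1_S$, then Parseval's identity gives
$$2(|S'|-|S|)\ge\max_k|\langle H_k,z\rangle|\ge\|z\|_2=\|z\|_1^{1/2}.\tag{5}$$

Choose $a\in\{\pm1\}^I$ with $\sum_ia_i=0$ and $\max_k|\langle H_k,a\rangle|\le C_0\sqrt{I\ln I}$, where $C_0$ is a universal constant. A random balanced vector has this property with positive probability, by Bernstein's inequality and a union bound. Put $a(S)=\sum_{i\in S}a_i$ and
$$\chi(y)=\tfrac13I^{-1/4}\operatorname{sign}(y)\min(|y|,\sqrt I).$$
Let $u(S)$ be $3\big(|S|+\chi(a(S))\big)/I-1$, clipped to $[0,1]$. We have
$$|\chi(a(S'))-\chi(a(S))|\le\tfrac13I^{-1/4}\min(\|z\|_1,2\sqrt I)\le\tfrac12\|z\|_1^{1/2}.$$
Together with (5), this proves H1. Since $|\chi|\le I^{1/4}$, concentration of $|S_t|$ gives $\beta(1/4)\le e^{-cI}$.

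By (3),
$$\langle a,\varphi\rangle=\int_0^1\frac{\mathbb E[u(S_t)\,a(S_t)]}{t(1-t)}\,dt .$$
Given $|S_t|$, the variable $a(S_t)$ is symmetric and $u(S_t)$ is a nondecreasing function of it. The conditional expectation of their product is therefore nonnegative. When $0.4I\le|S_t|\le0.6I$ there is no clipping, and it equals $\frac3I\mathbb E[\chi(a(S_t))\,a(S_t)\mid|S_t|]$.

For $t\in[0.45,0.55]$, this size condition holds with probability $1-o(1)$, and $|a(S_t)|\ge\sqrt I$ holds with probability at least $c$ by the Berry–Esseen theorem. On the latter event, $\chi(a(S_t))\,a(S_t)\ge I^{3/4}/3$. Hence $\langle a,\varphi\rangle\ge cI^{-1/4}$.

Finally, the vector $a'_i=a_i-C_0\sqrt{\ln I/I}$ satisfies $\sum_ia'_i\mathbf n_i\le0$ and $\|a'\|_\infty\le2$. Every price list thus has error at least $\langle a',\varphi\rangle/2\ge cI^{-1/4}$.

**(b)** Let $\mathbf n_i=(i,I+1-i)$, so that $\delta\le2/I$. If $\mathbf n(S)\le\mathbf n(S')$, then $|S|\le|S'|$, and distinct singletons are incomparable. So for every $X\subseteq\mathcal I$, the utility
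$$u(S)=\mathbb 1\{|S|\ge2\text{ or }S\cap X\ne\varnothing\}$$
satisfies H1. Its Shapley value is
$$\varphi_i=\frac{\mathbb 1\{i\in X\}}I+\frac{|\mathcal I\setminus(X\cup\{i\})|}{I(I-1)} .$$
Choose $X$ uniformly. Changing the membership of $i$ changes $\varphi_i$ by $1/I$, and changes $u$ only at $\{i\}$. At least $I/2$ singletons are never evaluated, so the expected error is at least $(I/2)\cdot1/(2I)=1/4$. ∎
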